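# Auctioning with Reticent Bidders under Interdependent Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A *strategically reticent* bidder may misreport his type and garble his data, but cannot forge the data. Wu, Badanidiyuru and Xu designed truthful auctions for such bidders, assuming that once a bidder reveals everything, other bidders' data say nothing more about his value. We remove this assumption and allow arbitrary nonnegative values. As in their model, states are finite, signals are independent given the states, and bids do not depend on realized signals.

For one item and $n$ bidders, we show that the best worst-case welfare ratio of a truthful auction without subsidies is $\Theta(\sqrt n)$. If the prior is a mixture of $d$ product distributions, an auctioneer who sees the committed experiments can achieve ratio $14(1+\ln d)$ for every $n$, while $\Omega(\sqrt{\log d/\log\log d})$ is necessary. With forgeable data, the ratio is at least $\min\{n,d-2\}$. Finally, when all bidders share a state with $d$ values, full efficiency is attainable, and the least worst-case subsidy is of order $\min\{n,\log d\}$ times the optimal welfare.

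## 1 Introduction

An ad platform estimates what a user is worth to each advertiser from data that the advertisers supply. An advertiser chooses how much to share, but can hardly fabricate user records. Wu, Badanidiyuru and Xu [1] model this behavior as *strategic reticence*, and show that the Vickrey auction on expected values is truthful and efficient. They assume that each bidder's own data is a sufficient predictor of his value, and leave the interdependent case open.

Under that assumption, however, the platform gains nothing by using one bidder's data to evaluate another. Pooling matters precisely when values are interdependent. This paper asks how much of the value of pooled data an auction can realize when the data belongs to competitors.

If signals can be misreported, the answer is bleak: without structure on the values, nothing beats giving the item to a random bidder [5]. Reticence rules out lies, but a bidder can still hide data that would strengthen his rivals.

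**Example 1.1 (Blinding the Competition).** Each of $n$ bidders holds an independent fair bit. Bidder $i$ has value $1$ if the *other* bits have even sum, and $0$ otherwise. The auctioneer runs a second price auction on posterior values.

If all bits are revealed, about half of the bidders tie at value $1$, and each bidder's expected utility is exponentially small. If bidder $i$ withholds his bit, his own value is still known, while every rival's estimate becomes $1/2$. His expected utility rises to $1/4$. Compensating everyone would cost about $n/4$, for an item worth at most $1$.

### 1.1 Our Contributions

We study mechanisms under which truthful bidding and full revelation are dominant and individually rational. The benchmark OPT is the optimal expected welfare given all the data. A prior has *rank* at most $d$ if it is a mixture of $d$ product distributions. For example, the advertisers' states may be correlated through a user segment with $d$ possible values.

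| Worst-case quantity | Upper bound | Lower bound |
|---|---|---|
| Single-item welfare ratio without subsidies, $n$ bidders | $(\sqrt n+1)/2$ | $(\sqrt n-2)/4$ |
| The same, for rank $d\ge2$ and unrestricted $n$ | $14(1+\ln d)$ | $\Omega(\sqrt{\log d/\log\log d})$ |
| Deficit/OPT for full efficiency, common state with $d$ values | $\min\{n,2\ln 2d\}-1$ | $\Omega(\min\{n,\log d\})-O(1)$ |

The first row determines the optimal ratio up to an asymptotic factor of two (Theorems 4.1 and 4.2). The $\Omega(\sqrt n)$ bound holds already in the conversion-rate model of ad auctions. It persists even if the auctioneer may pay for data and run an expected deficit of $O(\mathrm{OPT})$. The proof makes withholding anonymous: the auctioneer sees that a record is missing, but cannot tell who held it.

The second row shows that the loss is bounded in terms of the rank alone, however large the market (Theorem 5.1). Most bidders only donate data, and a random few compete under a form of the *information regulation* of [1]. This mechanism reads the committed experiments, and we do not claim that it runs in polynomial time. For a common state, a polynomial-time variant that reads only realized beliefs has ratio $O(\log^2 d)$. Reticence is essential here: with forgeable signals the ratio is at least $\min\{n,d-2\}$, which is exponentially worse for large $n$ (Proposition 5.5).

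The third row gives the order of the subsidy needed to lose no welfare (Theorem 6.1). Its upper bound covers any finite outcome set, including combinatorial auctions.

### 1.2 Discussions on Related Works

Auctions with interdependent values go back to Milgrom and Weber [3]. With multidimensional signals that can be misreported, efficiency is generally impossible [4]. The approximation literature therefore restricts valuations, through relaxed single crossing [5], submodularity over signals [6, 8, 9], or dependence on few signals [7]. We impose none of these conditions. Our bidders instead have fewer deviations, and our incentive constraints are in expectation over signals, as in [1]. The random split into signal providers and potential winners is due to Eden et al. [6], whose analysis relies on submodularity. Here signals can be strong complements in the sense of [15].

Another line of work restores efficiency through reports of realized payoffs [10], informationally small agents [11], or post-allocation data about the state [12]. Closest is Bergemann et al. [12], whose agents also have both preferences and information, but may misreport both. Section 6 uses a pivot rule of the kind they use. Our contribution there is the bound on its deficit and the matching lower bound.

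Finally, reticence belongs to the theory of hard evidence [14]. Our lower bound builds on Dye's idea [13] that withholding can pass for ignorance. We also use several standard tools: Han's entropy inequality [16], maximal-in-range VCG mechanisms [17], the envelope formula [18], and proportional allocation [19].

## 2 Preliminaries on the Value of Information

An *experiment* maps each state to a distribution over a finite signal set. We write $\lambda\preceq\tau$ if $\lambda$ is a *garbling* of $\tau$, meaning that its signal is a function of $\tau$'s signal and independent randomness. A rule that uses $\lambda$ can be simulated from $\tau$. Hence garbling one signal never raises the optimal expected payoff of a decision problem. We call this *Blackwell monotonicity* [2].

We also need a quantitative bound. Let $\omega$ take at most $d$ values, and let $s=(s_1,\dots,s_m)$ consist of signals that are independent given $\omega$. Write $P$ for the joint law. A decision maker picks an action $a$ from a finite set and earns $u(a,\omega)\ge0$. Let $V(S)$ be her optimal expected payoff when she sees $s_S$, and let $V=V([m])$.

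**Lemma 2.1.** $\sum_{j}\big(V-V([m]\setminus j)\big)\le V\ln d$.

*Proof.* Assume $V>0$ and let $a(s)$ be an optimal rule. Define a probability distribution $Q$ and, on its support, ratios $r_j$ by
$$Q(\omega,s)=\frac{P(\omega,s)\,u(a(s),\omega)}{V},\qquad r_j=\frac{Q(s_j\mid s_{-j})}{P(s_j\mid\omega)}.$$
Without $s_j$, the decision maker can draw a substitute from $Q(\cdot\mid s_{-j})$, chosen arbitrarily where undefined, and apply $a$. Therefore
$$V([m]\setminus j)\ \ge\ \sum_{\omega,s}P(\omega,s_{-j})\,Q(s_j\mid s_{-j})\,u(a(s),\omega)\ \ge\ V\,\mathbf E_Q[r_j].\tag{1}$$
Entropies under $Q$ satisfy Han's inequality $\sum_jH(s_j\mid s_{-j})\le H(s)$, which follows from the chain rule. Together with Jensen's inequality, this gives
$$\sum_j\mathbf E_Q[\ln r_j]\ \ge\ -\mathbf E_Q\Big[\ln\frac{P(s\mid\omega)}{Q(s)}\Big]\ \ge\ -\ln\sum_{\omega,s}Q(\omega\mid s)P(s\mid\omega)\ \ge\ -\ln d.\tag{2}$$
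Combine (1) and (2) using $r_j\ge1+\ln r_j$. ∎

**Corollary 2.2.** If $S$ contains each index independently with probability $p\in(0,1]$, then $\mathbf E\,V(S)\ge p^{\ln d}\,V$.

*Proof.* The polynomial $f(p)=\mathbf E\,V(S)$ satisfies
$$pf'(p)=\mathbf E\sum_{j\in S}\big(V(S)-V(S\setminus j)\big)\le f(p)\ln d,$$
by Lemma 2.1 applied to each $S$. So $f(p)p^{-\ln d}$ is nonincreasing, and it equals $V$ at $p=1$. ∎

## 3 A Model of Auctioning with Interdependent Reticent Bidders

### 3.1 The Value Model

One item is offered to $n$ bidders. The state profile $\theta=(\theta_1,\dots,\theta_n)$ has a public prior $g$ on a finite set $\prod_i\Theta_i$. Bidder $i$ privately knows his *type* $v_i:\Theta_i\to\mathbb R_+$ and his experiment $\tau_i$ on $\Theta_i$. Signals are independent given $\theta$. This is the model of [1], with unrestricted types and without the sufficient-predictor assumption. *Ad-auction values* are the special case $v_i=t_i\,c_i(\theta_i)$, with a private value per conversion $t_i$ and a public conversion rate function $c_i$.

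The prior has *rank at most $d$* if the $\theta_i$ are independent given some latent variable $\omega$ with $d$ values. The pairs $(\theta_i,s_i)$ of states and signals are then also independent given $\omega$. We speak of a *common state* if $\theta_1=\dots=\theta_n$. A common state with $d$ values has rank at most $d$.

### 3.2 Mechanisms and Truthfulness

The auctioneer commits to a mechanism. Each bidder commits to an experiment $\lambda_i\preceq\tau_i$ and bids a type $b_i$. The signals $s$ are then drawn. From $(b,\lambda,s)$, the mechanism measurably determines allocation probabilities $x_i$, with $\sum_ix_i\le1$, and payments $p_i$. Bidder $i$'s utility is $\mathbf E[x_iv_i-p_i]$. His reported posterior value is $w_i(s)=\mathbf E[b_i\mid s]$.

**Definition 3.1 (Truthfulness [1]).** A mechanism is *incentive and information compatible* (IIC) if, for all $v_i,\tau_i,b_{-i},\lambda_{-i}$, the choice $(v_i,\tau_i)$ maximizes bidder $i$'s utility among all $(b_i,\lambda_i)$ with $\lambda_i\preceq\tau_i$. It is *individually rational* (IR) if $p_i\le x_iw_i(s)$ always. It is *truthful* if it is both.

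Under truthful play, let $\mathrm{OPT}=\mathbf E\max_iw_i(s)$. For a given prior, a mechanism:

- has *ratio $\rho$* if its expected welfare is at least $\mathrm{OPT}/\rho$ for all $(v,\tau)$;
- is *subsidy-free* if all payments are nonnegative, as required in [1];
- has *deficit $\Gamma\ge0$* if $\mathbf E\sum_ip_i\ge-\Gamma\cdot\mathrm{OPT}$ for all $(v,\tau)$.

### 3.3 Additional Remarks on the Modeling

First, the auctioneer sees $\lambda_i$ but never $\tau_i$. The mechanisms of [1] use $(\lambda,s)$ only through the realized beliefs $\Pr(\theta_i\mid s_i)$, which determine the joint posterior. We call such mechanisms *belief-based*. Our lower bounds do not assume this restriction.

Second, as in the IIC definition of [1], a bid cannot depend on the realized signal, including any withheld part. This fits bids that are set before the user arrives. Our positive results rely on this timing.

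## 4 The Proportional Mechanism

The Vickrey price $\max_{j\ne i}w_j$ is convex in the posterior, so a bidder can lower its expectation by hiding data. A price that is linear in the posterior cannot be manipulated in this way. The proportional lottery is a mixture of such prices.

> **Mechanism 1: The Proportional Mechanism**
>
> 1. Compute $w_i=w_i(s)$ and $S_i=\sum_{j\ne i}w_j$.
> 2. With $\xi>0$ distributed as $\Pr[\xi\le z]=z/(1+z)$, set
> $$x_i=\Pr\nolimits_\xi[w_i>\xi S_i],\qquad p_i=\mathbf E_\xi\big[\xi S_i\,\mathbf 1\{w_i>\xi S_i\}\big].$$

Thus $x_i=w_i/\sum_jw_j$, and nothing is allocated if all $w_j$ vanish.

**Theorem 4.1.** For every prior, the Proportional Mechanism is truthful, subsidy-free and belief-based, and has ratio $(\sqrt n+1)/2$.

*Proof.* Clearly $0\le p_i\le x_iw_i$. Fix $\xi$ and let $Y=v_i-\xi\sum_{j\ne i}b_j$, a function of $\theta$ that bidder $i$ cannot influence. The event $\{w_i>\xi S_i\}$ is determined by $s$, so his utility is $\mathbf E[Y\mathbf 1\{w_i>\xi S_i\}]$. Under truthful play, this is the event that the posterior mean of $Y$ is positive. That is the best event determined by the signals, and by Blackwell monotonicity no garbling does better. Averaging over $\xi$ proves IIC.

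For the welfare, fix $s$ with $w\ne0$ and scale so that $\max_jw_j=1$. With $c=2/(\sqrt n+1)$,
$$\sum_j(w_j^2-cw_j)\ \ge\ 1-c-(n-1)c^2/4\ =\ 0.$$
Hence the welfare $\sum_jw_j^2/\sum_jw_j$ is at least $c$. ∎

### 4.1 Near-Optimality of the Proportional Mechanism

**Theorem 4.2.** The following hold even with a common state and ad-auction values.

(a) For every $n\ge4$, there is a prior for which every truthful subsidy-free mechanism has ratio at least $(\sqrt n-2)/4$.

(b) For all integers $q\ge2$ and $n\ge q^2$, there is a prior with $q^{q^2}$ states for which every truthful mechanism with deficit $\Gamma$ has ratio at least $q/(10+4\Gamma)$.

For constant $\Gamma$ and at most $d$ states, part (b) gives the bound $\Omega(\min\{\sqrt n,\sqrt{\log d/\log\log d}\})$. Both parts follow from one inequality.

**Lemma 4.3.** Let $k,q\ge2$, $M\ge1$ and $n\ge kq$ be integers. There is a common-state prior with $q^{kM}$ states such that, even for ad-auction values, every truthful mechanism with ratio $\rho$ and deficit $\Gamma$ satisfies
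$$\frac1{2\rho}\ \le\ \frac1q+C\cdot\frac{q+M-1}{kM}\tag{3}$$
with $C=2+\Gamma$. If the mechanism is subsidy-free, (3) holds with $C=1$.

*Proof.* **The instances.** There are $k$ classes. Class $c$ has $q$ bidders $(c,a)$, $a\in\mathbb Z_q$, and its own set $R_c$ of $M$ *records*. Any further bidders have zero value and no data. The state gives each of the $kM$ records $\ell$ an independent uniform entry $\theta_\ell\in\mathbb Z_q$. Bidder $i=(c,a)$ has value
$$v_i=t_i\,\mathbf 1\{\phi_c=a\},\qquad \phi_c=\sum_{\ell\notin R_c}\theta_\ell \pmod q,$$
where the $t_i$ are independent and uniform on $[0,1]$.

An *ownership* $o$ assigns some of the records, each to one bidder of its class. A bidder's experiment reveals the entries that he owns. We call $o$ *complete* if every record is assigned, and write $o-\ell$ for $o$ with $\ell$ unassigned.

Let $U_i(t,o)$ be the truthful utility of $i=(c,a)$, and let $X_i(t,o)=\mathbf E[x_i\mathbf 1\{\phi_c=a\}]$. Since truthful bidding is optimal, the envelope formula [18] gives
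$$U_i(t,o)=U_i(0,t_{-i},o)+\int_0^{t_i}X_i(z,t_{-i},o)\,dz.$$
We track the highest type's average utility $\hat U_i(o)=\mathbf E_t\,U_i(1,t_{-i},o)$. Integrating the formula yields two expressions for it:
$$\hat U_i(o)=\mathbf E_t\,U_i(0,t_{-i},o)+\mathbf E_t\,X_i(t,o)=\mathbf E_t\,U_i(t,o)+\mathbf E_t[t_iX_i(t,o)].\tag{4}$$

**Step 1: total utility is limited.** Welfare and OPT are at most $1$. So the bidders' utilities, which are nonnegative by IR, sum to at most $1+\Gamma$. The second expression in (4) then gives $\sum_i\hat U_i(o)\le2+\Gamma$. If the mechanism is subsidy-free, then $U_i(0,t_{-i},o)=0$, and the first expression gives $\sum_i\hat U_i(o)\le1$. In either case,
$$\sum_i\hat U_i(o)\le C\qquad\text{for every }o.\tag{5}$$

**Step 2: a missing record gives utility to its class.** Let $o$ be complete and $\ell\in R_c$. Under $o-\ell$, the signals determine $\phi_c$, while every other $\phi_{c'}$ remains uniform. Allocating to bidder $(c,\phi_c)$ shows that $\mathbf E_t\,\mathrm{OPT}\ge1/2$. Bidders outside class $c$ have posterior value at most $1/q$, so together they contribute at most $1/q$ to the welfare. By (4) and IR,
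$$\sum_{i\in\text{class }c}\hat U_i(o-\ell)\ \ge\sum_{i\in\text{class }c}\mathbf E_t[t_iX_i(t,o-\ell)]\ \ge\ \frac1{2\rho}-\frac1q.\tag{6}$$

**Step 3: the owner can secure his share.** Let $z_i(o)$ be the number of records that $i$ owns. Withholding one of them is a garbling, so IIC gives $\hat U_i(o)\ge\hat U_i(o-\ell)$ whenever $o(\ell)=i$. Averaging over his records,
$$\hat U_i(o)\ \ge\sum_{\ell:\,o(\ell)=i}\frac{\hat U_i(o-\ell)}{1+z_i(o-\ell)}.\tag{7}$$
If he owns no record, this holds by IR.

**Step 4: the owner is anonymous.** Draw a complete ownership by an independent Pólya urn in each class. Records are assigned one at a time, each to a bidder chosen with probability proportional to one plus the number he already owns. An assignment within a class then has probability $(q-1)!\prod_iz_i!\,/\,(q+M-1)!$, regardless of the order of the records. So for every $\ell\in R_c$ and every $i$ in class $c$,
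$$\Pr[o(\ell)=i\mid o-\ell]=\frac{1+z_i(o-\ell)}{q+M-1}.$$
The numerator cancels the denominator in (7). Taking expectations and using (5) and (6),
$$C\ \ge\ \frac1{q+M-1}\sum_c\sum_{\ell\in R_c}\mathbf E_o\sum_{i\in\text{class }c}\hat U_i(o-\ell)\ \ge\ \frac{kM}{q+M-1}\Big(\frac1{2\rho}-\frac1q\Big).$$
This is (3). ∎

*Proof of Theorem 4.2.* For (a), take $k=q=\lfloor\sqrt n\rfloor$ and $M=q^2$. Then (3) gives $\rho\ge q^2/(4q+2)\ge(q-1)/4\ge(\sqrt n-2)/4$. For (b), take $k=M=q$, which gives $1/(2\rho)\le(5+2\Gamma)/q$. ∎

## 5 The Regulated Mechanism

The hard instances above use exponentially many states. We now show that a polynomial loss in $n$ requires a rank exponential in a power of $n$.

Let $\beta$ be an ordered list of distinct bidders, called *contenders*. The others form the set $A$ of *donors*. A *regulated policy* specifies a claim $y_j(s_A,s_j)\in\{0,1\}$ for each contender $j$. The item goes to the first contender in the list who claims it, if any. A contender's data thus enters only his own claim. Let $W_\beta(b,\lambda)$ be the largest expected reported welfare of a regulated policy.

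> **Mechanism 2: The Regulated Mechanism**, with $L=1+\ln d$
>
> 1. Make each bidder a contender independently with probability $1-e^{-1/(2L)}$. Order the contenders uniformly at random to form $\beta$.
> 2. Run a policy attaining $W_\beta(b,\lambda)$. For each contender $i$, let
> $$G_i=\mathbf E[b_i\mathbf 1\{i\text{ wins}\}],\qquad \Pi_i=W_\beta((0,b_{-i}),\lambda)-\big(W_\beta(b,\lambda)-G_i\big).$$
> 3. Charge the winner $i$ the amount $(\Pi_i/G_i)\,w_i(s)$, or zero if $G_i=0$.

**Theorem 5.1.** Let $d\ge2$. For every $n$ and every prior of rank at most $d$, the Regulated Mechanism is truthful and subsidy-free, and has ratio $14(1+\ln d)$. It uses the committed experiments $\lambda$.

The difficulty is that the contenders' claims are uncoordinated, so a low-value claim may block a high-value one. We control this by adding contenders one at a time. In the next two lemmas, play is truthful, $W_\beta=W_\beta(v,\tau)$, and
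$$D_A=\mathbf E\max_{j\in A}\mathbf E[v_j\mid s_A]$$
is the welfare that the donors could achieve alone. An empty maximum is zero.

**Lemma 5.2.** For $j\in A$, let $j\beta$ be the list $\beta$ with $j$ placed first. Then
$$\sum_{j\in A}(W_{j\beta}-W_\beta)\ \ge\ D_A-L\,W_\beta.$$

*Proof.* We may assume $A\ne\emptyset$. View $W_\beta$ as the value of a decision problem with signals $s_A$. An action $a$ specifies, for each contender, a claim as a function of his own signal. Its realized welfare $Z(a)\ge0$ depends only on the contenders' states and signals, so it is independent of $s_A$ given $\omega$. The payoff function is therefore $u(a,\omega)=\mathbf E[Z(a)\mid\omega]$, and
$$W_\beta=\mathbf E[\mu(s_A)],\qquad \mu(s_A)=\max_a\mathbf E[Z(a)\mid s_A].$$
By Lemma 2.1, there are rules $a_j=a_j(s_{A\setminus j})$ with
$$\sum_{j\in A}\big(W_\beta-\mathbf E\,Z(a_j)\big)\le W_\beta\ln d.\tag{8}$$

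Let $J=J(s_A)$ be a donor maximizing $\mathbf E[v_j\mid s_A]$. For the list $j\beta$, let $j$ claim exactly when $J=j$, and let the other contenders follow $a_j$. This policy is regulated, because only $j$'s claim reads $s_j$. Hence
$$W_{j\beta}\ \ge\ \mathbf E[v_j\mathbf 1\{J=j\}]+\mathbf E\,Z(a_j)-\mathbf E[Z(a_j)\mathbf 1\{J=j\}].$$
Both $a_j$ and $J$ are functions of $s_A$, so the last expectation is at most $\mathbf E[\mu(s_A)\mathbf 1\{J=j\}]$. Now sum over $j\in A$. The first terms total $D_A$, the subtracted terms total at most $W_\beta$, and (8) handles the middle terms. ∎

**Lemma 5.3.** If each bidder is a contender independently with probability $\varepsilon\le1/(2L)$, then $\mathbf E\,D_A\ge\mathrm{OPT}/(2e)$.

*Proof.* Generate $A$ in two stages. First put each bidder in a set $K$ with probability $1/2$; these bidders are donors. Then make each bidder outside $K$ a donor with probability $1-2\varepsilon$. Since $K$ is independent of the signals, $\mathbf E\max_{j\in K}w_j(s)\ge\mathrm{OPT}/2$.

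Condition on a nonempty $K$ and on $s_K$. Choosing a winner from $K$ is a decision problem with payoff $u(j,\omega)=\mathbf E[v_j\mid\omega,s_j]$. The remaining signals are still independent given $\omega$. Applying Corollary 2.2 to them and averaging,
$$\mathbf E\,D_A\ \ge\ (1-2\varepsilon)^{\ln d}\,\frac{\mathrm{OPT}}2\ \ge\ \Big(1-\frac1L\Big)^{L-1}\frac{\mathrm{OPT}}2\ \ge\ \frac{\mathrm{OPT}}{2e}.\qquad∎$$

*Proof of Theorem 5.1.* **Payments.** Fix $\beta$. The chosen policy gives the bidders other than $i$ reported welfare $W_\beta(b,\lambda)-G_i$, so $\Pi_i\ge0$. Since bids are nonnegative, $W_\beta((0,b_{-i}),\lambda)\le W_\beta(b,\lambda)$, so $\Pi_i\le G_i$. The mechanism is therefore subsidy-free and IR. Contender $i$'s expected payment is $\Pi_i$, because $\mathbf E[w_i(s)\mathbf 1\{i\text{ wins}\}]=G_i$.

**Incentives.** A donor gets zero whatever he does. A contender $i$ gets the welfare of the chosen policy evaluated at $(v_i,b_{-i})$, minus $W_\beta((0,b_{-i}),\lambda)$.

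The subtracted term depends on neither $b_i$ nor $\lambda_i$. Indeed, replacing $y_i$ by $0$ never takes the item from another bidder. So when $i$ has value zero, some optimal policy has $y_i\equiv0$, and such a policy never reads $s_i$.

The first term is at most $W_\beta((v_i,b_{-i}),\lambda)$, which is at most $W_\beta((v_i,b_{-i}),(\tau_i,\lambda_{-i}))$. To see the latter, simulate the garbling inside $i$'s claim and fix the best realization of its randomness. Truthful play attains this bound, which proves IIC.

**Welfare.** Give each bidder an independent exponential clock of rate $1$. Start from the empty list, and put a bidder at the front when his clock rings. The list $\beta(t)$ is a finite Markov chain, and $\beta(1/(2L))$ has the distribution used by the mechanism. At time $t$, each bidder is a contender independently with probability $1-e^{-t}\le t$.

Let $F(t)=\mathbf E\,W_{\beta(t)}$. For $t\le1/(2L)$, Lemmas 5.2 and 5.3 give
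$$F'(t)=\mathbf E\sum_{j\in A(t)}\big(W_{j\beta(t)}-W_{\beta(t)}\big)\ \ge\ \frac{\mathrm{OPT}}{2e}-L\,F(t).$$
Multiply by $e^{Lt}$ and integrate from $F(0)=0$:
$$F\Big(\frac1{2L}\Big)\ \ge\ \frac{1-e^{-1/2}}{2eL}\,\mathrm{OPT}\ \ge\ \frac{\mathrm{OPT}}{14L}.\qquad∎$$

### 5.1 A Posted-Price Variant

For a common state, we can avoid optimizing over policies at the cost of another logarithm. The proof is deferred to Appendix A.

**Proposition 5.4.** For a common state with $d\ge2$ values, there is a truthful, subsidy-free, belief-based mechanism with ratio $O(\log^2d)$ that uses $\mathrm{poly}(n,d)$ arithmetic operations.

### 5.2 The Necessity of Reticence

Suppose instead that experiments are public, but each bidder can secretly replace his signal by any function of it. Define truthfulness as before, against these deviations combined with false bids. Then no logarithmic guarantee survives. The proof is deferred to Appendix B.

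**Proposition 5.5.** For every $n$, $d\ge3$ and $\eta>0$, there is a common-state prior with at most $d$ states for which every subsidy-free mechanism that is truthful against forged signals has ratio at least $\min\{n,d-2\}-\eta$.

## 6 Paying for Data — The Cost of Full Efficiency

We finally allow subsidies and ask for ratio $1$. In this section the outcome $a$ lies in an arbitrary finite set, there is a common state $\theta$, and values $v_i(a,\theta)$ are nonnegative. The definitions of Section 3 apply with $v_i(a,\theta)$ in place of $x_iv_i$.

Let $a(s)$ maximize the reported welfare given $s$. Let $a_{-i}(s_{-i})$ maximize the reported welfare of the bidders other than $i$, given only their own signals. The *pivot mechanism* (cf. [12]) selects $a(s)$ and charges
$$p_i=\sum_{j\ne i}\mathbf E\big[b_j(a_{-i}(s_{-i}),\theta)-b_j(a(s),\theta)\ \big|\ s\big].$$

**Theorem 6.1.** For a common state with at most $d$ values, the pivot mechanism is truthful, has ratio $1$, and has deficit $\min\{n,2\ln 2d\}-1$. Conversely, for one item and some such prior, every truthful mechanism with ratio $1$ has deficit at least
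$$\tfrac1{18}\min\{\lfloor n/3\rfloor,\lfloor\log_3d\rfloor\}-2.$$

*Proof.* Given $s$, a truthful bidder $i$ gets the total welfare of $a(s)$ minus the others' welfare of $a_{-i}$. This is nonnegative, so IR holds. For any choice $(b_i,\lambda_i)$, his expected utility is the expected welfare evaluated at $(v_i,b_{-i})$, minus
$$V^{(i)}=\mathbf E\sum_{j\ne i}b_j(a_{-i}(s_{-i}),\theta).$$
He cannot influence $V^{(i)}$, so Blackwell monotonicity gives IIC.

Under truthful play, write $V=\mathrm{OPT}$ and assume $V>0$. The expected deficit is $\sum_i(V-V^{(i)})-V$, which is at most $(n-1)V$.

For the bound in $d$, take $Q$ and $r_i$ from the proof of Lemma 2.1, with $\omega=\theta$ and $u=\sum_jv_j$. On the support of $Q$, let $h_i=v_i(a(s),\theta)/u(a(s),\theta)$, so that $\sum_ih_i=1$. Counting only the other bidders' values in the substitution argument for (1) gives
$$V^{(i)}\ge V\,\mathbf E_Q[(1-h_i)r_i].$$
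Inequality (1) itself gives $\mathbf E_Q[r_i]\le1$.

Put $\psi(r)=r-1-\ln r\ge0$. The inequality $\psi(r/2)\ge0$ says that $r\le2\psi(r)+2\ln2$. Hence $\sum_ih_ir_i\le2\sum_i\psi(r_i)+2\ln2$, and
$$
\begin{aligned}
\sum_i\Big(1-\frac{V^{(i)}}V\Big)&\le\sum_i(1-\mathbf E_Qr_i)+2\sum_i\mathbf E_Q\psi(r_i)+2\ln2\\
&=\sum_i(\mathbf E_Qr_i-1)-2\sum_i\mathbf E_Q\ln r_i+2\ln2\ \le\ 2\ln 2d,
\end{aligned}
$$
where the last step uses (2).

For the converse, let $k=\min\{\lfloor n/3\rfloor,\lfloor\log_3d\rfloor\}$. The claim is trivial if $k<2$. Otherwise, Lemma 4.3 with $\rho=1$, $q=3$ and $M=1$ gives $1/6\le3(2+\Gamma)/k$. ∎

## 7 Conclusion

When data can be hidden but not forged, an auction can use it under arbitrary interdependence. Without subsidies, the worst-case ratio falls from $n$ to $\Theta(\sqrt n)$, and its dependence on the rank falls from at least linear to at most logarithmic.

The dependence on the rank is not settled exactly: the exponent of $\log d$ lies between $1/2$ and $1$. It also remains open whether similar subsidy-free guarantees hold for several items, or when a bidder may condition his bid on data that he withholds.

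## A Missing Details and Proofs of the Posted-Price Variant

*Proof of Proposition 5.4.* Assume that $g$ has full support. Let $\kappa(\theta)=1/(d\,g(\theta))$, so that $\mathbf E\,\kappa=1$, and let $N=1+\lfloor\log_2d\rfloor$. We read $0/0$ as $0$. Run each of the following branches with probability $1/2$.

1. Allocate to the bidder $i$ with the largest prior mean $\mathbf E\,b_i$. Charge him $w_i(s)\cdot\max_{j\ne i}\mathbf E\,b_j/\mathbf E\,b_i$.
2. Draw $\beta$ as in Mechanism 2 and $l$ uniformly from $\{0,\dots,N-1\}$. Set $T_l=2^l\max_{j\in A}\mathbf E\,b_j$. For a contender $j$, let $\mathcal F_j$ consist of the signals of the donors, of his predecessors, and of himself, and put
$$Y_j=\mathbf E[b_j\mid\mathcal F_j]\,/\,\mathbf E[\kappa\mid\mathcal F_j].$$
Sell to the first contender with $Y_j\ge T_l$, and charge him $(T_l/Y_j)\,w_j(s)$.

All these quantities are computable from the bids, the prior and the realized beliefs. The winner's payment lies between $0$ and his posterior value.

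**Incentives.** In expectation, the first branch is a second price auction on prior means, so it is IIC. In the second branch, donors get nothing, and a contender $j$ affects neither $T_l$ nor whether he is reached. If he buys, his expected payment given $\mathcal F_j$ is $T_l\,\mathbf E[\kappa\mid\mathcal F_j]$. His utility is thus $\mathbf E[(v_j-T_l\kappa)\mathbf 1\{j\text{ buys}\}]$. When reached, a truthful bidder buys exactly when $\mathbf E[v_j-T_l\kappa\mid\mathcal F_j]\ge0$. This is optimal by Blackwell monotonicity.

**Welfare.** Let bidder $1$ have the largest prior mean $V_1$, and assume $V_1>0$. The first branch has welfare $V_1$. For the second, condition on $1\in A$, which has probability at least $1/2$. Then $T_l=2^lV_1$. Applying the welfare bound of Theorem 5.1 to the other bidders, conditionally on $s_1$, gives
$$\mathbf E[W_\beta\mid1\in A]\ \ge\ \frac{\mathbf E\max_{j\ne1}w_j(s)}{14L}\ \ge\ \frac{\mathrm{OPT}-V_1}{14L}.\tag{9}$$

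Fix such a $\beta$, let $Y^*=\max_{j\in\beta}Y_j$, and let $P'$ be the law of $(\theta,s)$ reweighted by $\kappa$. For every event $B$ determined by $\mathcal F_j$, we have $\mathbf E[v_j\mathbf 1_B]=\mathbf E_{P'}[Y_j\mathbf 1_B]$. The event that $j$ wins is of this kind, both for a regulated policy and for a posted price. Consequently $W_\beta\le\mathbf E_{P'}Y^*$, and the price $T_l$ yields welfare at least $T_l\,P'(Y^*\ge T_l)$.

Since $g(\theta)v_j(\theta)\le V_1$, we have $v_j\le dV_1\kappa$ and so $Y^*\le dV_1$. It follows that
$$Y^*\le V_1+\sum_{l=0}^{N-1}T_l\,\mathbf 1\{Y^*\ge T_l\}.$$
Let $\bar W$ be the expected welfare of the second branch given $1\in A$. Then $\mathbf E[W_\beta\mid1\in A]\le V_1+N\bar W$. With (9), this gives
$$\mathrm{OPT}\le(1+14L)V_1+14LN\,\bar W.$$
The mechanism's welfare is at least $V_1/2+\bar W/4$, so its ratio is $O(LN)=O(\log^2d)$. ∎

## B Proof of Proposition 5.5

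Use $m=\min\{n,d-2\}$ bidders, and give the others zero value and no data. The states are $0,1,\dots,m,*$. For a small $\delta>0$, let $g(0)=g(*)=\delta^2$ and $g(i)=(1-2\delta^2)/m$ for $i\in[m]$. Each bidder observes one bit:

- in state $0$, all bits are zero;
- in state $i\in[m]$, the profile is the unit vector $\mathbf e_i$;
- in state $*$, the bits are independent and fair, so every profile has positive probability.

Every active bidder has type $v_j=\mathbf 1\{\theta=0\}$.

Suppose that bidder $i$ bids $b_i=\delta\,\mathbf 1\{\theta=i\}$, and let $x$ be his allocation at the profile $\mathbf e_i$. If these bids were the true types, OPT would be at least $\delta g(i)$, and the mechanism's welfare at most $x\delta g(i)+\delta^2$. Ratio $\rho$ therefore forces
$$x\ge1/\rho-\delta/g(i).$$
By IR, he pays at most $\delta$ at $\mathbf e_i$, and nothing at any other profile.

Now let bidder $i$, with true type $v_i$, bid $b_i$ and flip his bit. The reported profile is $\mathbf e_i$ exactly when the true profile is zero. This event contains state $0$ and has probability at most $2\delta^2$. The deviation earns at least $x\delta^2-2\delta^3$, so truthful play earns at least as much.

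The truthful utilities sum to at most the welfare, which is at most $\delta^2$. Summing over $i\in[m]$,
$$m\Big(\frac1\rho-\frac{m\delta}{1-2\delta^2}-2\delta\Big)\le1.$$
For small enough $\delta$, this gives $\rho\ge m-\eta$. ∎
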